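# Smooth Feedback Wins Control-Affine Reach–Avoid Games From Almost Every Strictly Winning State, With Application to Prescribed-Time Boresight Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reaching a target by a deadline under state constraints, input limits and disturbances is a differential game, and continuous feedback cannot in general attain its value. This article shows that the loss can be confined to a null set of initial states. For smooth control-affine systems with a compact convex input set and no finite escape, we construct a real-analytic, memoryless, time-varying feedback on the entire strictly winning set. Against each disturbance law that is measurable in time and $C^1$ in the state, with any locally bounded gain, it wins from almost every initial state in that set. The null set depends on the law. An explicit softmax feedback, smooth everywhere, comes within any given tolerance of the value on a compact set of initial states, except on a subset whose volume is exponentially small in the feedback gain. For a fully actuated spacecraft we obtain exact prescribed-time boresight reorientation with bounded torque from almost every state that admits a plan with a strict torque margin. The forbidden cones may overlap and move, and the inertia may be uncertain. For known inertia, fixed disjoint cones and all but countably many torque limits, no causal controller serves an essentially larger set.

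**Index Terms.** Prescribed-time control, pointing constraints, differential games, density functions, smooth feedback.

## I. Introduction

A spacecraft carrying a light-sensitive instrument must often acquire a target by a fixed time without sweeping the boresight across a bright object. Trajectory planners can use all the available time and torque, but they treat one initial state at a time. Potential functions give smooth feedback, but they create undesired equilibria and say little about which deadlines can be met.

Shao *et al.* [1] combined a time-scaled potential, a safe tube and a disturbance observer. For disjoint cones, their scheme brings the boresight near the goal, or near an undesired critical point, by a prescribed time. It imposes no torque limit. Sawant and Tayebi [2] treat second-order dynamics and star-shaped constraints, with asymptotic convergence and an input bound that depends on the initial state. Some restrictions are intrinsic. Topology forbids global continuous stabilization [3], and exact arrival requires unbounded gain [4]. What remains open is whether smooth feedback must also give up time, torque or a substantial set of initial states.

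Without deadlines and disturbances, smooth feedback loses only a null set for fully actuated navigation [5] and for asymptotically controllable driftless systems [6]. With both, the benchmark is the value of a differential game. Barabanova and Subbotin [7] showed that continuous strategies can fall short of that value. The classical constructions therefore use discontinuous aiming with sampled motions [8], [9]. Smooth barrier functions are also conservative in general, because maximal robust invariant sets have nonsmooth boundaries [10].

Rantzer's density functions [11] certify behavior for almost all initial states and permit controllers to be blended [12]. Robust versions give sufficient conditions once a suitable density is available [13], [14]. Averaging open-loop trajectories produces a feedback for undisturbed systems, although it need not be Lipschitz [15]. In a game there are generally no winning open-loop trajectories to average, since the disturbance may decide on which side of an obstacle the state passes.

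To our knowledge, it has not been shown that the ability to win such a game implies the existence of a smooth feedback that wins almost everywhere. We prove this. The contributions are three-fold:

1. We replace the selection of a nearest point in extremal aiming [8], [9] by a softmax. The key observation is that its normalizing sum satisfies a density inequality for all disturbances at once. Any loss of value then forces an exponential expansion of volume, so it affects few initial states (Theorem 1).

2. We construct an analytic feedback on the whole strictly winning set that fails only on a null set for each disturbance law. No bound on the gain of the law is used in the design (Theorem 2 and Corollary 1).

3. We solve an exact, torque-limited version of the problem of [1] from almost every state that admits a plan. For known inertia and fixed disjoint cones, this set is essentially maximal for all but countably many torque limits (Theorem 3). With two or more such cones and a long enough deadline, the exceptional set cannot be removed (Theorem 4).

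Section II collects the tools and states the problem. Section III proves the main results, Section IV works out an example, and Section V concludes.

## II. Preliminaries and Problem Formulation

### A. Notations

The state space $M\subset\mathbb R^n$ is a properly embedded real-analytic submanifold without boundary. Volume and divergence refer to the induced metric, while $|\cdot|$ and $\operatorname{dist}$ are Euclidean. A *position* is a point $z=(t,\xi)\in Z:=\mathbb R\times M$, and $t(z)$ is its time. For $W\subset Z$, let $W_t:=\{\xi:(t,\xi)\in W\}$. We write $[v]_\times w=v\times w$, and $\mathrm d_{\mathbb S^2}$ is the geodesic distance on the unit sphere.

### B. Reach–Avoid Games and Aiming

Consider
$$\dot\xi=f(t,\xi,d)+g(t,\xi,d)u,\qquad u\in U,\quad d\in D. \tag{1}$$
Here $U$ and $D$ are compact subsets of Euclidean spaces, and $U$ is convex with nonempty interior. The maps $f,g$ are smooth and tangent to $M$ for $d$ in a neighborhood of $D$. Put
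$$F(z,u,d):=(1,f+gu),\qquad H(z,p):=\min_{u\in U}\max_{d\in D}\,p\cdot F(z,u,d).$$
A *motion* is a solution of $\dot z=F(z,u,d)$ for measurable signals $u(\cdot)$ and $d(\cdot)$.

**Assumption 1.** Motions starting in a compact set remain in a compact set on each bounded forward time interval.

A *strategy* maps disturbance signals to control signals nonanticipatively: disturbances that agree up to an elapsed time $s$ produce controls that agree up to $s$. If $g$ depends on $d$, we require agreement up to $s+s_0$, where the delay $s_0>0$ may depend on the strategy. A *causal controller* assigns a strategy to each initial state, with no regularity requirement.

Fix a deadline $T>0$ and continuous functions $\ell:Z\to\mathbb R$ and $\ell_T:M\to\mathbb R$, which describe the constraints and the target. The payoff of a motion and the value of the game are
$$P:=\max\Big\{\max_{t_0\le t\le T}\ell(z(t)),\ \ell_T(\xi(T))\Big\},\qquad V(z_0):=\inf_{\text{strategies}}\ \sup_{d(\cdot)}P .$$
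For a level $\ell^*$, the *strictly winning set* is $\{t<T,\ V<\ell^*\}$.

The next notion is the stable bridge of [8], in the proximal form used in [9], [16]. Call $p$ a *normal* to a compact set $K$ at $y\in K$ if $y$ is a nearest point of $K$ to $y+p$. Equivalently,
$$2p\cdot(y'-y)\le|y'-y|^2\quad\text{for all }y'\in K. \tag{2}$$

**Definition 1.** A compact set $K\subset Z$ is a *bridge until* $\tau$ if $H(y,p)\le0$ for every $y\in K$ with $t(y)<\tau$ and every normal $p$ at $y$.

**Lemma 1.** Under Assumption 1, $V$ is continuous on $\{t\le T\}$. If $t(z)<\tau\le T$ and $\gamma>0$, then $z$ lies on a bridge until $\tau$ that is contained in
$$\{t(z)\le t\le\tau,\ V\le V(z)+\gamma\}.$$

*Proof.* See Appendix A. ∎

For each $\eta>0$ there is a smooth *aiming map* $a:Z\times\mathbb R^{1+n}\to\operatorname{int}U$ with
$$\max_{d\in D}p\cdot F(z,a(z,p),d)\le H(z,p)+\eta. \tag{3}$$
Indeed, a constant choice works near each $(z,p)$. The left side is convex in the control, so a partition of unity joins these choices. If $U$ is the ball of radius $\bar u$ about the origin and $g$ is independent of $d$, one may take
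$$a=-\frac{\bar u\,q}{\sqrt{|q|^2+(\eta/\bar u)^2}},\qquad q:=g^\top p_\xi .$$

The following lemma shows that aiming works for points that are only approximately nearest.

**Lemma 2.** Let $K$ be a bridge until $\tau$. Let $z\in Z$, $y\in K$ and $\beta>0$ satisfy
$$|z-y|\le1,\qquad t(y)+\beta<\tau,\qquad |z-y|^2\le\operatorname{dist}(z,K)^2+\beta^2 .$$
Let $B$ be a bound and $L$ a Lipschitz constant for $F(\cdot,u,d)$, uniformly in $(u,d)$, on a set containing $z$ and the points of $K$ within $\beta$ of $y$. Then, for all $d\in D$,
$$(z-y)\cdot F(z,a(z,z-y),d)\le L|z-y|^2+(L+2B)\beta+\eta. \tag{4}$$

*Proof.* Let $y'$ be a nearest point of $K$ to $(z+y)/2$. It minimizes $|z-\cdot|^2+|y-\cdot|^2$ on $K$, so
$$|y-y'|^2\le|z-y|^2-|z-y'|^2\le\beta^2 .$$
Thus $t(y')<\tau$, and $H(y',z+y-2y')\le0$ by positive homogeneity. It follows that $H(y',z-y)\le2B\beta$. Replacing the base point $y'$ by $z$ adds at most $L(|z-y|+\beta)|z-y|$. Now apply (3). ∎

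### C. Densities and Soft Blending

**Definition 2.** A *disturbance law* is a map $\delta:Z\to D$ that is measurable in $t$ and $C^1$ in $\xi$, with $\partial_\xi\delta$ bounded on compact sets. Its *rate* on a bounded set $Q\subset Z$ is the finite number
$$\Lambda:=\sup_{z\in Q,\ u\in U}\big|\operatorname{tr}\big(\partial_d(f+gu)\,\partial_\xi\delta\big)\big|,$$
where $\partial_d$ is evaluated at $d=\delta(z)$. Every measurable signal is a law of rate zero.

For a scalar function $\rho$, a control-valued function $\mu$ and a constant $d\in D$, define
$$\mathcal L_d(\rho,\mu):=\partial_t\rho+\operatorname{div}_\xi\big(\rho f(\cdot,d)+g(\cdot,d)\mu\big).$$
This operator is linear in $(\rho,\mu)$, which is the convexity exploited in [11], [12].

Let $\kappa$ be a smooth feedback and $\delta$ a disturbance law. Denote the closed-loop flow from time $t_0$ by $\Xi_t$ and its Jacobian by $j_t$. The map $\Xi_t$ is injective and $C^1$ on its domain. Liouville's formula gives
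$$\frac{d}{dt}(\rho j_t)=j_t\Big[\mathcal L_d(\rho,\rho\kappa)\big|_{d=\delta}+\rho\operatorname{tr}\big(\partial_d(f+g\kappa)\,\partial_\xi\delta\big)\Big].$$
Suppose that along a motion we have $\rho>0$, $\mathcal L_d(\rho,\rho\kappa)\ge0$ for all $d\in D$, and rate at most $\Lambda$. Then
$$\rho(t,\Xi_t\xi)\,j_t(\xi)\ge e^{-\Lambda(t-t_0)}\rho(t_0,\xi). \tag{5}$$

We use two kernels. The *exponential kernel* is $\phi_N(s)=e^{Ns}$. The *cutoff kernel* is $\phi_N(s)=e^{-N/s}$ for $s>0$ and $\phi_N(s)=0$ otherwise.

**Lemma 3.** Let $E\subset Z$ be compact and let $\sigma,\gamma>0$. For $1\le i\le I$, let $s_i:Z\to\mathbb R$ and $u_i:Z\to\operatorname{int}U$ be smooth. For the cutoff kernel, assume $s_i\le1$. Suppose that
$$\nabla s_i(z)\cdot F(z,u_i(z),d)\ge\sigma\quad\text{for all }d\in D \tag{6}$$
whenever $z\in E$, $\phi_N(s_i(z))>0$ and $s_i(z)\ge\max_k s_k(z)-\gamma$. Put
$$\rho:=\sum_i\phi_N(s_i),\qquad \mu:=\sum_i\phi_N(s_i)u_i .$$
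Then, for each $\lambda\ge0$ and all sufficiently large $N$, we have $\mathcal L_d(\rho,\mu)\ge\lambda\rho$ on $E$ for all $d\in D$.

*Proof.* With $F_i:=F(\cdot,u_i(\cdot),d)$,
$$\mathcal L_d(\rho,\mu)-\lambda\rho=\sum_i\Big[\phi_N'(s_i)\nabla s_i\cdot F_i+\phi_N(s_i)(\operatorname{div}F_i-\lambda)\Big].$$
Fix $z\in E$ and let $s:=\max_i s_i(z)$. If $\phi_N(s)=0$, every term vanishes. Otherwise, for $N\ge2$, both kernels satisfy
$$\phi_N(s)\le\phi_N'(s)/N,\qquad \phi_N'(s')\le e^{-(N-2)\gamma}\phi_N'(s)\quad\text{for }s'\le s-\gamma .$$
For the cutoff kernel, the second inequality holds because $s^{-2}e^{-2/s}$ increases on $(0,1]$ and $1/s'-1/s\ge\gamma$ when $s'>0$.

Let $C$ bound all $|\nabla s_i\cdot F_i|$ and $|\operatorname{div}F_i|$ on $E\times D$. By (6), the sum is at least
$$\phi_N'(s)\Big[\sigma-ICe^{-(N-2)\gamma}-I(C+\lambda)/N\Big].$$
The bracket is independent of $z$ and $d$, and it is positive for large $N$. ∎

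### D. Problem Formulation

The attitude $R\in SO(3)$ and the angular velocity $\omega\in\mathbb R^3$ obey
$$\dot R=R[\omega]_\times,\qquad J\dot\omega=J\omega\times\omega+u+d,\qquad |u|\le\bar u,\quad |d|\le\bar d<\bar u. \tag{7}$$
The inertia ranges over a compact set $\mathcal J$ of symmetric matrices with eigenvalues in $[\lambda_m,\lambda_M]\subset(0,\infty)$. The pair $(J,d)$ plays the role of the disturbance in (1). The inertia is *known* if $\mathcal J$ is a single matrix.

The boresight is $x=Rb$, where $b\in\mathbb S^2$ is fixed in the body. There are finitely many forbidden cones
$$\{x:\mathrm d_{\mathbb S^2}(x,c_i(t))\le\theta_i\},\qquad \theta_i\in(0,\pi/2),$$
with continuous axes $c_i(t)$. They may overlap. The goal $x^*$ lies outside them at time $T$. A trajectory *completes the task* if it avoids all cones on $[t_0,T]$ and satisfies $x(T)=x^*$ and $\omega(T)=0$.

**Problem 1.** Find a smooth feedback $u=\kappa(t,R,\omega)$ with $|\kappa|\le\bar u$ that completes the task from as large a set of initial states as possible, whichever disturbance law acts.

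## III. Main Results

### A. An Explicit Near-Optimal Feedback

Given nodes $y_1,\dots,y_I$ in $\{t\le T\}$, a width $\alpha>0$ and an aiming map $a$, define
$$\kappa_N(z):=\frac{\sum_i e^{-N\Phi(z,y_i)}\,a(z,z-y_i)}{\sum_i e^{-N\Phi(z,y_i)}},\qquad \Phi(z,y):=V(y)+\frac{|z-y|^2}{\alpha}. \tag{8}$$
This feedback is smooth on all of $Z$ and takes values in $U$. Its derivative is $O(N)$ on compact sets.

**Theorem 1.** Let Assumption 1 hold, let $X\subset M$ be compact, and let $\varepsilon>0$. There are $\alpha,\eta>0$, nodes $y_i$ and constants $C,N_0$ such that, for every $N\ge N_0$ and every disturbance law, the motions generated by (8) from time $0$ satisfy
$$\operatorname{vol}\{\xi\in X:\ P>V(0,\xi)+\varepsilon\}\le C\,e^{\Lambda T-\varepsilon N/4}. \tag{9}$$
Here $\Lambda$ is the rate of the law on the positions reachable from $\{0\}\times X$ up to time $T$.

*Proof.* Let $Q_0$ be the closure of that reachable set, and let
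$$Q:=\{z\in Z:t\le T,\ \operatorname{dist}(z,Q_0)\le1\}.$$
Both sets are compact. Let $L,B$ be constants for $F$ on $Q$. Choose $h\in(0,\min\{1,T\})$ so that $V$ changes by at most $\varepsilon/2$ in time $h$ along any motion from $\{0\}\times X$. Put $\sigma:=\varepsilon/(16T)$.

*1) Choice of $\alpha$.* Let $V_\alpha(z):=\min_{y\in Q}\Phi(z,y)$ and $0<\gamma\le\alpha$. Call $y\in Q$ *near-optimal* for $z\in Q_0$ if $\Phi(z,y)\le V_\alpha(z)+2\gamma$. Since $V_\alpha\le V$ on $Q_0$, such a point satisfies
$$|z-y|^2/\alpha\le V(z)-V(y)+2\alpha .$$
Boundedness of $V$ gives $|z-y|=O(\sqrt\alpha)$. Uniform continuity then gives a number $\varpi=\varpi(\alpha)$, independent of $\gamma$ and tending to zero with $\alpha$, such that
$$|z-y|^2\le\alpha\varpi,\qquad V(z)-\varpi\le V_\alpha(z)\le V(z). \tag{10}$$
Fix $\alpha$ so small that $\sqrt{\alpha\varpi}\le h/3$, $\alpha+\varpi\le\varepsilon/8$ and $2L\varpi\le\sigma/2$.

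*2) Aiming.* Let $z\in E:=Q_0\cap\{t\le T-h\}$, and let $y$ be near-optimal for $z$. By Lemma 1, $y$ lies on a bridge $K$ until $T$ on which $V\le V(y)+\gamma$.

For $y'\in K\cap Q$, the inequality $\Phi(z,y')\ge\Phi(z,y)-2\gamma$ gives
$$|z-y'|^2\ge|z-y|^2-3\alpha\gamma .$$
The same holds for $y'\in K\setminus Q$, since then $|z-y'|>1$. Lemma 2 therefore applies with $\beta=\sqrt{3\alpha\gamma}$, provided $\beta\le h/3$. Fixing $\gamma$ and $\eta$ small enough, we obtain
$$\nabla_z\Phi(z,y)\cdot F(z,a(z,z-y),d)\le2L\varpi+\frac2\alpha\big[(L+2B)\beta+\eta\big]\le\sigma. \tag{11}$$

*3) Blending.* By compactness, choose nodes in $Q$ with $\min_i\Phi(z,y_i)\le V_\alpha(z)+\gamma$ on $Q_0$. Put
$$s_i:=2\sigma t-\Phi(z,y_i),\qquad u_i:=a(z,z-y_i).$$
If $s_i\ge\max_k s_k-\gamma$, then $y_i$ is near-optimal, so (11) gives (6). Apply Lemma 3 with the exponential kernel. Then $\mu/\rho=\kappa_N$, and (5) holds up to time $T-h$ for all large $N$.

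*4) Volume estimate.* Fix $t\le T-h$, and suppose that $V(t,\Xi_t\xi)>V(0,\xi)+\varepsilon/2$. By (10),
$$\rho(0,\xi)\ge e^{-N(V(0,\xi)+\gamma)},\qquad \rho(t,\Xi_t\xi)\le I\,e^{N(2\sigma T+\varpi-V(t,\Xi_t\xi))}.$$
Hence (5) gives $j_t(\xi)\ge I^{-1}e^{\varepsilon N/4-\Lambda T}$. The map $\Xi_t$ sends $X$ injectively into a fixed compact set. Such states $\xi$ therefore have total volume at most $C'e^{\Lambda T-\varepsilon N/4}$.

Finally, $P\le\max_tV(z(t))$. If $P>V(0,\xi)+\varepsilon$, then the supposition above holds at $t=T-h$ or at a multiple of $h$ in $[0,T-h]$. Summing over these finitely many times proves (9). ∎

### B. Exact Feedback on the Winning Set

Theorem 1 leaves a tolerance, a failure set of possibly positive volume and a dependence on $\Lambda$. We now remove all three for the problem of staying in a winning set.

**Definition 3.** An open set $W\subset\{t<T\}$ is *defensible* if, for each $z\in W$ and each $\tau\in(t(z),T)$, there is a bridge $K$ until $\tau$ with $z\in K\subset W\cap\{t\ge t(z)\}$.

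The sections $W_t$ may shrink to a set of zero volume as $t\to T$. This will allow exact arrival.

**Theorem 2.** Let $W$ be defensible. Suppose that Assumption 1 holds, or that $W\cap\{t\ge t_0\}$ is bounded for every $t_0$. Then there is a real-analytic feedback $\kappa:W\to\operatorname{int}U$ with the following property. For every disturbance law and every $t_0<T$, the closed-loop motion from almost every $\xi\in W_{t_0}$ exists and remains in $W$ on $[t_0,T)$.

Call $(\rho,\mu)$ a *pair* if it is a finite sum of terms $(\psi,\psi u)$, where $\psi\ge0$ is smooth with compact support and $u:Z\to\operatorname{int}U$ is smooth. Below, inequalities involving $\mathcal L_d$ are understood for all $d\in D$.

**Lemma 4.** Let $K$ be a bridge until $\tau$, let $Y\supset K$ be open, and let $\tau'<\tau$ and $\lambda\ge0$. There is a pair supported in $Y$ such that $\rho>0$ on $K$ and $\mathcal L_d(\rho,\mu)\ge\lambda\rho$ on $\{t\le\tau'\}$.

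*Proof.* Choose $0<r\le\min\{1,(\tau-\tau')/3\}$ so that the compact set $K^r:=\{z\in Z:\operatorname{dist}(z,K)\le r\}$ lies in $Y$. Let $L,B$ be constants for $F$ on $K^r$, and put
$$w(t):=\frac{r^2}{1+e^{-(4L+2)(t-\tau)}},\qquad \sigma:=\tfrac12\min_{K^r}w .$$
Then $0<w<r^2$, and $\dot w\ge(2L+1)w$ for $t\le\tau$.

Choose $\gamma\in(0,\sigma)$ and $\eta>0$ such that $\beta:=\sqrt{2\gamma}\le r$ and $2[(L+2B)\beta+\eta]\le\sigma$. Choose finitely many $y_i\in K$ with
$$\min_i|z-y_i|^2\le\operatorname{dist}(z,K)^2+\gamma\quad\text{on }K^r .$$
Use the cutoff kernel with $s_i:=w(t)-|z-y_i|^2$ and $u_i:=a(z,z-y_i)$. The resulting pair is supported in $K^r$, and $\rho>0$ on $K$.

Suppose that $t(z)\le\tau'$, $s_i(z)>0$ and $s_i(z)\ge\max_k s_k(z)-\gamma$. Then $|z-y_i|^2<w(t)$, and Lemma 2 applies to $y_i$. It gives
$$\nabla s_i\cdot F(z,u_i,d)\ge(2L+1)w-2Lw-\sigma\ge\sigma .$$
Lemma 3 with $E=K^r\cap\{t\le\tau'\}$ completes the proof. ∎

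*Proof of Theorem 2.*

*1) Extending a density to the deadline.* Fix $z_0\in W$ and times $t(z_0)<T_1<T_2<\cdots$ tending to $T$. We construct pairs $\Pi_k=(\rho_k,\mu_k)$ supported in $W$ such that
$$\rho_k(z_0)>0,\qquad \mathcal L_d\Pi_k\ge\rho_k\ \text{ on }\{t\le T_{k+1}\},$$
and such that $\Pi_{k+1}-\Pi_k$ is a pair supported in $\{t>T_k\}$. Lemma 4 provides $\Pi_1$.

Given $\Pi_k$, consider the compact set
$$S:=\operatorname{supp}\rho_k\cap\{T_{k+1}\le t\le T_{k+2}\}.$$
Each point of $S$ lies on a bridge until $T_{k+3}$ inside $Y:=W\cap\{t>T_k\}$. Apply Lemma 4 to these bridges with $\tau'=T_{k+2}$ and $\lambda=2$. A finite sum $\Pi'=(\rho',\mu')$ of the resulting pairs has $\rho'>0$ on $S$.

Put $\Pi_{k+1}:=\Pi_k+A\Pi'$ with $A>0$. On $\{t\le T_{k+2}\}$,
$$\mathcal L_d\Pi_{k+1}-\rho_{k+1}\ge(\mathcal L_d\Pi_k-\rho_k)+A\rho' .$$
The term in parentheses is bounded, and in this region it can be negative only on $S$. A large $A$ therefore completes the induction.

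The sequence $\Pi_k$ is locally eventually constant on $\{t<T\}$. Its limit $(\rho^{z_0},\mu^{z_0})$ is smooth, has $\rho^{z_0}(z_0)>0$, and satisfies $\mathcal L_d(\rho^{z_0},\mu^{z_0})\ge\rho^{z_0}$ for all $t<T$. For each $\tau<T$, its support meets $\{t\le\tau\}$ in a compact subset of $W$.

*2) Covering $W$.* Let $\Psi:W\to[0,\infty)$ be smooth with compact sublevel sets, and put
$$\chi(z):=\max_{u\in U,\,d\in D}|\nabla\Psi(z)\cdot F(z,u,d)| .$$
Choose points $z_1,z_2,\dots$ such that the sets $\{\rho^{z_k}>0\}$ cover $W$. Choose weights $\epsilon_k>0$ so small that
$$(\rho,\mu):=\sum_k\epsilon_k(\rho^{z_k},\mu^{z_k})$$
converges with all derivatives on compact subsets of $W$, and so that
$$\epsilon_k\int_{W\cap\{t\le T-1/k\}}\rho^{z_k}\chi\le2^{-k}.$$
Then $\rho>0$ and $\mathcal L_d(\rho,\mu)\ge\rho$ on $W$. Moreover,
$$\int_{W\cap\{t\le\tau\}}\rho\chi<\infty\quad\text{for every }\tau<T. \tag{12}$$

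The smooth feedback $\kappa=\mu/\rho$ is a countable convex combination of points of $\operatorname{int}U$. It therefore satisfies
$$\kappa\in\operatorname{int}U,\qquad \min_{d\in D}\mathcal L_d(\rho,\rho\kappa)>0 .$$
For fixed $\rho$, these are open conditions on the value and first derivative of $\kappa$. Real-analytic maps between real-analytic manifolds are dense in the strong $C^1$ topology [17, Ch. 2, Thm. 5.1]. We may thus replace $\kappa$ by an analytic feedback satisfying both conditions.

*3) Almost no motion leaves $W$.* Fix a disturbance law, times $t_0<\tau<T$ and a compact set $X\subset W_{t_0}$. Let $[t_0,t_+(\xi))$ be the maximal interval on which the motion from $\xi$ exists in $W$. Under either hypothesis of the theorem, the motions from $X$ stay in a bounded subset of $Z$. The law has a finite rate $\Lambda$ there.

By (5), Tonelli's theorem and the change of variables $\Xi_t$,
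$$\int_X\rho(t_0,\xi)\int_{t_0}^{\min\{t_+(\xi),\tau\}}\chi(t,\Xi_t\xi)\,dt\,d\xi\ \le\ e^{\Lambda(\tau-t_0)}\int_{W\cap\{t\le\tau\}}\rho\chi .$$
The right side is finite by (12). Hence the inner integral is finite for almost every $\xi\in X$.

That integral bounds the variation of $\Psi$ along the motion. The motion therefore stays in a compact subset of $W$ on the interval of integration, which forces $t_+(\xi)>\tau$. Exhausting $W_{t_0}$ by countably many compact sets and letting $\tau\to T$ along a sequence proves the theorem. ∎

**Corollary 1.** Let Assumption 1 hold, let $t_0<T$, and let $W=\{t<T,\ V<\ell^*\}$.

1. There is a real-analytic feedback $W\to\operatorname{int}U$ that, for every disturbance law, achieves $P\le\ell^*$ from almost every state in $W_{t_0}$.
2. Suppose that $g$ is independent of $d$, and let $X\subset\{V(t_0,\cdot)>\ell^*\}$ have positive volume. For every causal controller, some piecewise constant signal causes $P>\ell^*$ on a non-null subset of $X$.

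The remaining set $\{V(t_0,\cdot)=\ell^*\}$ is null for all but countably many $\ell^*$.

*Proof.* By Lemma 1, $W$ is defensible. A motion that stays in $W$ on $[t_0,T)$ has a limit at $T$ and satisfies $P\le\sup_tV(z(t))\le\ell^*$. Theorem 2 thus gives item 1. Item 2 is proved in Appendix B. The last assertion holds because the level sets are disjoint and volume is $\sigma$-finite. ∎

**Remark 1.** Theorem 2 also covers unmodeled dynamics. Let $d=\delta(t,\xi,\zeta)\in D$ and $\dot\zeta=G(t,\xi,\zeta)$, where $\zeta$ evolves on a compact manifold without boundary. Assume that $\delta$ and $G$ have the regularity of Definition 2 in $(\xi,\zeta)$. Liouville's formula on the product gains only the bounded term $\operatorname{div}_\zeta G$. Step 3 then shows that the same feedback succeeds from almost every $(\xi,\zeta)$.

### C. Prescribed-Time Boresight Control

For the spacecraft, a defensible set can be described by open-loop trajectories. For an angular acceleration $\nu$, define the continuous function
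$$\Gamma(\omega,\nu):=\max_{|q|=1}\ \min_{|u|\le\bar u}\ \max_{J\in\mathcal J,\ |d|\le\bar d}\ q\cdot\big(J^{-1}(J\omega\times\omega+u+d)-\nu\big).$$

**Definition 4.** A *plan* is an attitude trajectory with Lipschitz angular velocity that completes the task and satisfies $\operatorname{ess\,sup}\Gamma(\omega,\dot\omega)<0$.

For known inertia, put $v:=J\dot\omega-J\omega\times\omega$. The inner min–max equals $-(\bar u-\bar d)|J^{-1}q|-(J^{-1}q)\cdot v$. The condition on a plan is then exactly
$$\|v\|_\infty<\bar u-\bar d. \tag{13}$$
For uncertain inertia, the choice $u=-\bar uq$ gives the sufficient condition
$$\operatorname{ess\,sup}\Big(|\dot\omega|+\frac{\lambda_M|\omega|^2+\bar d}{\lambda_m}\Big)<\frac{\bar u}{\lambda_M}.$$

In the rest of this section, $W$ is the set of positions $(t,R,\omega)$ with $t<T$ from which a plan starts.

**Theorem 3.** Consider (7) with the constraints of Section II-D.

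1. The set $W$ is open, and there is a real-analytic feedback $\kappa:W\to\{|u|<\bar u\}$ with the following property. For every disturbance law and every $t_0<T$, it completes the task from almost every state in $W_{t_0}$, with
$$|\omega(t)|\le\frac{\bar u\,(T-t)}{\lambda_m},\qquad \mathrm d_{\mathbb S^2}(x(t),x^*)\le\frac{\bar u\,(T-t)^2}{2\lambda_m}. \tag{14}$$
2. Suppose that the inertia is known and the cones are fixed and pairwise disjoint. Fix $t_0$ and $\bar d$. The following holds for all but countably many $\bar u$. For every causal controller and every set $X$ of positive volume disjoint from $W_{t_0}$, some piecewise constant signal causes failure on a non-null subset of $X$.

*Proof.* We check the hypotheses of Theorem 2.

*Openness.* Take a plan starting at $t_0$. A limit of suitable values of $\dot\omega$ as $t\downarrow t_0$ gives $\nu$ with $\Gamma(\omega(t_0),\nu)<0$. Using this constant acceleration, extend the plan slightly backward in time. Every nearby position is then the initial position of a curve
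$$\tilde R(t)=R(t)\exp([\vartheta(t)]_\times), \tag{15}$$
where $\vartheta$ is a small cubic polynomial with $\vartheta(T)=\dot\vartheta(T)=0$. The attitude, velocity and acceleration change by uniformly small amounts. Hence $\tilde R$ is again a plan.

*Boundedness and arrival.* Fix $J_0\in\mathcal J$. Restricting the maximum in $\Gamma$ to $(J_0,0)$ shows that every plan satisfies $|J_0\dot\omega-J_0\omega\times\omega|<\bar u$. Thus $|J_0\omega|$ changes at rate at most $\bar u$. Integrating backward from $T$ proves (14) at every position of $W$. In particular, $W\cap\{t\ge t_0\}$ is bounded, and any motion that stays in $W$ on $[t_0,T)$ completes the task.

*Defensibility.* Let $z(t)$ be a plan and let $t_0<\tau<T$. Its graph $K:=z([t_0,\tau])$ is a compact subset of $W$. Since $\Gamma<0$, for every $p$ we have
$$H(z(t),p)\le p\cdot\dot z(t)\quad\text{for almost every }t .$$
Let $p$ be a normal to $K$ at $z(t_1)$, with $t_1<\tau$. By (2), $p\cdot(z(t_1+h)-z(t_1))\le O(h^2)$. Integrating over $[t_1,t_1+h]$, dividing by $h$ and letting $h\to0$ gives $H(z(t_1),p)\le0$. So $K$ is a bridge.

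Theorem 2 now gives item 1. Item 2 is proved in Appendix B. ∎

**Remark 2.** The controllers in item 2 may be discontinuous, may have memory and may measure $d$ exactly. The feedback in item 1 matches them almost everywhere without a disturbance observer. For known inertia and fewer than three torques, Corollary 1 still applies to tasks with a terminal tolerance. Assumption 1 holds there because $|J\omega|$ grows at most linearly.

The next result shows why the qualifications in Theorem 3 are needed. Its first item is the classical topological obstruction, as in [3], [7].

**Theorem 4.** Suppose that the inertia is known, $\bar d>0$, and there are at least two cones, all fixed and pairwise disjoint. For all sufficiently large $T$, every locally Lipschitz feedback $\kappa:W\to\{|u|\le\bar u\}$ has the following properties.

1. For every signal, the motion from some state in $W_0$ leaves $W$ before $T$.
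2. If $\kappa$ extends to a locally Lipschitz feedback on all of $\{t<T\}$ with the same bound, then for every signal the extension fails on a subset of $W_0$ of positive volume.
3. There is a nonempty open subset of $W_0$ each of whose points is driven out of $W$ before $T$ by some signal.

*Proof.* Choose $R_0$ with $R_0b$ slightly outside the first cone. Consider the loop of rest states with attitudes $\exp(s[c_1]_\times)R_0$, $0\le s\le2\pi$. Its boresights form a free circle that separates $c_1$ from $c_2$.

The free space is connected, so each state of the loop starts a smooth, safe rest-to-rest trajectory to the goal. Slowing a trajectory by a factor $k$ divides $v$ by $k^2$. By (13), openness and compactness, the whole loop lies in $W_0$ for all large $T$.

Every motion that completes the task satisfies (14) with $\bar u+\bar d$ in place of $\bar u$. If item 1 were false, all motions from the loop would avoid $c_1,c_2$ and converge uniformly to $x^*$. If item 2 were false, the successful states would be dense in $W_0$, and continuous dependence would give the same conclusion. In either case the circle would be contractible in $\mathbb S^2\setminus\{c_1,c_2\}$, which is impossible.

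For item 3, take a motion that leaves $W$ before $T$ under $d=0$, and a time $t_1>0$ before it leaves. Use (15) with $\vartheta(t_1)=\dot\vartheta(t_1)=0$ to join each nearby initial state to this motion at $t_1$. The closed loop follows the joining curve under the signal
$$d=J\dot{\tilde\omega}-J\tilde\omega\times\tilde\omega-\kappa(t,\tilde R,\tilde\omega).$$
This signal is uniformly small, hence admissible, for sufficiently near initial states. Setting $d=0$ after $t_1$ drives the motion out of $W$. ∎

## IV. Illustrative Example

The choice of a side on which to pass a cone has a scalar model:
$$\dot\xi=u+d,\qquad |u|\le1,\quad |d|\le\bar d,\quad 0<\bar d<1,$$
with the requirement $|\xi(T)|>1$. Suppose that $t_1:=T-1/(1-\bar d)>0$. The strictly winning set is
$$W=\{t<T,\ |\xi|>(1-\bar d)(t-t_1)\}.$$
It contains the whole line at time $0$. Nevertheless, no globally Lipschitz feedback succeeds from every initial state, by the intermediate value theorem.

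Blending $u=\pm1$ with scores $\pm\xi-(1-\bar d)t$ gives
$$\kappa_N=\tanh(N\xi),\qquad \rho=2e^{-N(1-\bar d)t}\cosh(N\xi).$$
A direct calculation shows that
$$\mathcal L_d(\rho,\rho\kappa_N)=2Ne^{-N(1-\bar d)t}\big(\bar d\cosh N\xi+d\sinh N\xi\big)\ge0 .$$
By (5), the failing initial states have total length at most $2e^{\Lambda T-N(1-\bar d)t_1}$. The dependence on $\Lambda$ matters: a law equal to $-\tanh(N\xi)$ near the origin can freeze an interval of length of order $1/N$.

Now take $\kappa=\tanh\big(\xi/(t_1-t)^2\big)$ for $t<t_1$ and $\kappa=\operatorname{sgn}\xi$ afterward. This feedback is smooth on $W$. Once $|\kappa|>\bar d$, the quantity $|\xi|$ keeps increasing and the motion succeeds. A failing motion must therefore keep $|\kappa|\le\bar d$ until $t_1$. In that shrinking strip,
$$\partial_\xi\kappa\ge\frac{1-\bar d^{\,2}}{(t_1-t)^2}.$$
This rate is not integrable, so no law of finite gain can keep two distinct motions in the strip. For each disturbance law, at most one initial state fails.

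## V. Conclusions and Future Works

For the control-affine games considered here, one analytic memoryless feedback wins from almost every strictly winning state against each disturbance law. An explicit softmax feedback approximates the value outside an exponentially small set. For the spacecraft, this gives exact prescribed-time boresight reorientation with bounded torque from almost every state that admits a plan.

The constructions assume exact state measurement and knowledge of the value function or of a family of bridges. They carry no bound on computational cost, and they do not address pointing after the deadline. Efficient selection of the nodes in (8) and the effect of measurement noise are natural next questions.

## Appendix A

*Proof of Lemma 1.* Apply the same strategy and signal, in elapsed time, at two nearby positions. By Assumption 1 and Grönwall's inequality, the payoffs are close, uniformly over strategies and signals. Hence $V$ is continuous.

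Choose a strategy from $z$ that guarantees $P\le V(z)+\gamma$. Let $K$ be the closure of the set of positions that its motions visit up to time $\tau$. This set is compact. The continuation of the strategy from any visited position is again a strategy, so $V\le V(z)+\gamma$ on $K$.

Let $p$ be a normal to $K$ at $y$, with $t(y)<\tau$, and choose visited positions $y_k\to y$. Fix $d\in D$ and a small $h>0$, smaller than the delay if there is one. Continue the signal that leads to $y_k$ by the constant $d$. After a further time $h$, the motion is at
$$y_k+hF(y_k,u_{k,h,d},d)+O(h^2)\in K,$$
where $u_{k,h,d}\in U$ is the mean control on that interval.

Insert this point in (2). Let $k\to\infty$, divide by $h$, and let $h\to0$, passing to subsequences. We obtain $u_d\in U$ with $p\cdot F(y,u_d,d)\le0$.

If the strategy has a delay, then $u_{k,h,d}$ is independent of $d$, and $u_d$ can be chosen independent of $d$. Otherwise $g$ is independent of $d$, and every $u_d$ may be replaced by one minimizer of $p_\xi\cdot g(y)u$. In both cases $H(y,p)\le0$. ∎

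## Appendix B

Fix a countable dense subset $D_0\subset D$. Let $\mathcal D$ be the countable family of piecewise constant signals with values in $D_0$ and finitely many switches, all at rational elapsed times.

*Proof of Corollary 1, item 2.* Suppose that the controller achieves $P\le\ell^*$ from $\xi$ for every signal in $\mathcal D$. We show that $V(t_0,\xi)\le\ell^*$.

Fix a rational $h>0$. Partition $D$ into finitely many Borel cells, each within $h$ of a representative in $D_0$. Divide the horizon into intervals of length $h$. Given any signal $d$, define $d^h\in\mathcal D$ as follows. On the first interval it takes a fixed value. On each later interval it takes the representatives in turn, for rational durations. These durations reproduce, with total error at most $h^2$, the times that $d$ spent in the cells during the preceding interval.

The controller's response to $d^h$, viewed as a function of $d$, is a strategy. Along any motion from $(t_0,\xi)$,
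$$\int_{t_0}^t\big[f(z(s),d(s))-f(z(s),d^h(s))\big]ds=O(h)$$
uniformly for $t\le T$. Since $g$ is independent of $d$, Grönwall's inequality shows that the motions under $d$ and $d^h$, with this same control, differ by $O(h)$. The strategy therefore guarantees $P\le\ell^*+o(1)$, and $V(t_0,\xi)\le\ell^*$.

Thus $X$ is covered by the failure sets of countably many signals. At least one of them meets $X$ in a non-null set. ∎

*Proof of Theorem 3, item 2.* Let $A(\xi)\in[0,\infty]$ be the infimum of $\|v\|_\infty$ over trajectories from $(t_0,\xi)$ that complete the task. By (13), $W_{t_0}=\{A<\bar u-\bar d\}$. The perturbation (15) shows that $A$ is upper semicontinuous. The set $\{A=\bar u-\bar d\}$ is therefore measurable, and it is null for all but countably many $\bar u$.

As above, it suffices to prove that success from $\xi$ against every signal in $\mathcal D$ implies $A(\xi)\le\bar u-\bar d$.

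Put $\theta:=\bar d/\bar u$. For rational $h>0$, construct $d^h\in\mathcal D$ and the response $u^h$ successively on intervals of length $h$. On each interval after the first, let $d^h$ be a point of $D_0$ within $h$ of $-\theta$ times the mean of $u^h$ on the preceding interval. Causality makes this construction well defined, and
$$\int_{t_0}^t(d^h+\theta u^h)\,ds=O(h).$$
Along a subsequence, $u^h$ converges weak-$*$ to some $u$ with $|u|\le\bar u$. The motions then converge uniformly to the trajectory with net torque $v=(1-\theta)u$. This trajectory has $\|v\|_\infty\le\bar u-\bar d$ and ends at rest at the goal. It may touch the cones, but it does not enter their interiors.

Choose a smooth map $k:\mathbb S^2\to\mathbb R^3$ that equals $c_i\times x$ near the boundary of the $i$th cone and vanishes near $x(t_0)$ and $x^*$. This is possible because the cones are disjoint and both points are free. For small $\epsilon>0$, the trajectory
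$$R^\epsilon(t):=\exp\big(\epsilon[k(x(t))]_\times\big)R(t)$$
has the same initial and terminal data. Its boresight is moved away from any nearby cone, so it avoids all the cones strictly. Its net torque differs from $v$ by $O(\epsilon)$ uniformly. Letting $\epsilon\to0$ gives $A(\xi)\le\bar u-\bar d$. ∎

## References

[1] X. Shao, H. Yang, H. Li, Z. Zuo, J. G. Romero, and Q. Hu, "Prescribed-time boresight control of spacecraft under pointing constraints," arXiv:2504.04312, 2025.

[2] M. Sawant and A. Tayebi, "Dynamic constrained stabilization on the n-sphere (extended version)," arXiv:2603.27382, 2026.

[3] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, pp. 63–70, 2000.

[4] O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, "Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs," arXiv:2610.17484, 2026.

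[5] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Adv. Appl. Math.*, vol. 11, pp. 412–442, 1990.

[6] L. Rifford, "Stratified semiconcave control-Lyapunov functions and the stabilization problem," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 22, pp. 343–384, 2005.

[7] N. N. Barabanova and A. I. Subbotin, "On continuous evasion strategies in game problems on the encounter of motions," *J. Appl. Math. Mech.*, vol. 34, 1970.

[8] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[9] F. H. Clarke, Yu. S. Ledyaev, and A. I. Subbotin, "The synthesis of universal feedback pursuit strategies in differential games," *SIAM J. Control Optim.*, vol. 35, pp. 552–561, 1997.

[10] M. Hess, J. Bosch, C. Bohn, and S. Hohmann, "Robust and nonsmooth control barrier functions based on captivity-escape games," arXiv:2612.00793, 2026.

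[11] A. Rantzer, "A dual to Lyapunov's stability theorem," *Syst. Control Lett.*, vol. 42, pp. 161–168, 2001.

[12] A. Rantzer and F. Ceragioli, "Smooth blending of nonlinear controllers using density functions," in *Proc. European Control Conf.*, 2001.

[13] D. Angeli, "An almost global notion of input-to-state stability," *IEEE Trans. Autom. Control*, vol. 49, pp. 866–874, 2004.

[14] J. Moyalan, S. S. K. S. Narayanan, and U. Vaidya, "Control density function for robust safety and convergence," arXiv:2407.05133, 2024.

[15] K. Elamvazhuthi, "Flow matching for measure transport and feedback control of control-affine systems," arXiv:2510.02706, 2025.

[16] P. Cardaliaguet, "A differential game with two players and one target," *SIAM J. Control Optim.*, vol. 34, pp. 1441–1460, 1996.

[17] M. W. Hirsch, *Differential Topology*. Springer, 1976.
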